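# LATE JOINS COMPOUND: TIGHT RATES FOR WARM-STARTED DECENTRALIZED SGD AND A LOCAL RESET RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a client joins a decentralized training run, the network continues from the model it already has. Existing non-convex guarantees charge for this through the *inherited gap*, the suboptimality of that model under the new objective, which they take as given. We ask whether the recovery from one join can enlarge the gap inherited at the next, and determine by how much. Under the standard assumptions, each join halves the convergence exponent of constant-step decentralized SGD. After $k$ joins spaced $N$ rounds apart, the usual rate $N^{-1/2}$ becomes $N^{-1/2^{k+1}}$, even on a complete graph. Recalibrating the step size to the inherited gap gives exponent $\frac12(\frac34)^k$. The best possible schedule gives $2/(k+4)$. The obstruction extends beyond SGD. Any randomized method that proceeds from each inherited model without more than doubling its gap needs $\Omega(\epsilon^{-(k+4)})$ stochastic gradients to reach $\epsilon$-stationarity in every phase. A reset, triggered by two loss evaluations at the arriving client, restores the rate of a network with no late joiner.

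## 1 INTRODUCTION

In decentralized federated learning, clients alternate stochastic gradient steps with averaging over a graph (Lian et al., 2017; Koloskova et al., 2020). A client that arrives mid-run changes the objective. Anonymous (2027) analyzes this event without convexity and bounds post-join stationarity by two floors, which do not involve the join, and two transients. One transient is a consensus shock, controlled by starting the newcomer at its neighbors' average. The other is the inherited gap divided by the total step size taken after the join.

That bound is conditional on the inherited gap, which is itself a product of the earlier training. With several arrivals, the earlier training includes the recovery from all previous joins. *Do the costs of late joins add, or do they compound?*

They compound. A phase that starts with gap $G$ and takes steps of total size $S$ can move the model a distance $\sqrt{SG}$. One newcomer changes the gradient of the objective by at most $b=\zeta/\sqrt n$, where $\zeta^2$ is the heterogeneity and $n$ the network size. This small slope accumulates over the whole distance from the initialization, so the next gap can be $b\sqrt{SG}$. Working off that gap carries the model farther still. For the mean squared gradient norm $\mathcal M\approx G/S$, one join therefore acts as

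$$\mathcal M\ \longmapsto\ b\sqrt{\mathcal M}.$$

Our contributions make this precise.

1. We prove that this recursion gives the worst-case rate at a constant step size, up to absolute constants (Section 3.2).
2. We prove a lower bound for arbitrary warm-started methods, in which each join multiplies the complexity by order $b/\epsilon$ (Section 3.3).
3. We find the exact exponent of the calibrated step size of Anonymous (2027), and give a schedule with the optimal exponent (Section 4.1).
4. We give a local reset rule under which the costs only add (Section 4.2).

**Table 1:** The exponent $\alpha$ for which the worst-case criterion, maximized over phases, is $\Theta(N^{-\alpha})$. Gradients are noisy, averaging is exact, and $k$ is fixed.

| Treatment of the joins | $k$ joins | $k=1$ | $k=3$ |
|---|---|---|---|
| Constant step $\eta\propto N^{-1/2}$ | $2^{-(k+1)}$ | $1/4$ | $1/16$ |
| Calibrated step | $\frac12(\frac34)^k$ | $3/8$ | $27/128$ |
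| Best schedule | $2/(k+4)$ | $2/5$ | $2/7$ |
| Constant step with the reset rule | $1/2$ | $1/2$ | $1/2$ |

## 2 PROBLEM FORMULATION

### 2.1 DECENTRALIZED SGD WITH SEVERAL LATE JOINS

There are $n$ incumbents, all initialized at $\theta^0$, and $k$ late clients, with $1\le k\le n$. Client $n_j:=n+j$ joins at round $\tau_j=jN$. For $0\le j\le k$, *phase $j$* consists of the rounds $\tau_j\le t<\tau_{j+1}$. Its objective is $F_j=\frac1{n_j}\sum_{i\le n_j}f_i$, with infimum $F_j^*$, and its update is

$$\theta_i^{t+1}=\sum_{l\le n_j}W^t_{il}\,(\theta_l^t-\eta_jg_l^t).\tag{1}$$

Write $S_j=\eta_jN$. Let $\bar\theta^t$ be the average of the active models and $\Omega^t$ their mean squared distance from it. A superscript $\tau_j-$ denotes the state just before a join.

A newcomer starts at a convex combination of the current models, such as its neighbors' average. *Exact averaging* means $W^t=J$, the uniform averaging matrix. In that case $\Omega^t\equiv0$ and there is no consensus shock.

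### 2.2 THE CONVERGENCE CRITERION

The criterion and the inherited gap of phase $j$ are

$$\mathcal M_j=\frac1N\sum_{t=\tau_j}^{\tau_{j+1}-1}\mathbb E\|\nabla F_j(\bar\theta^t)\|^2,\qquad G_j=F_j(\bar\theta^{\tau_j})-F_j^*.$$

A sequence of models $z_0,\dots,z_k$ is *$\epsilon$-stationary* if $\|\nabla F_j(z_j)\|\le\epsilon$ for every $j$.

## 3 CONVERGENCE ANALYSIS

We impose the standard assumptions in every phase.

- **(A1)** Every $f_i$ has an $L$-Lipschitz gradient.
- **(A2)** $F_j(\theta^0)-F_j^*\le\Delta$.
- **(A3)** Given the past, the $g_i^t$ are independent and unbiased, with variance at most $\sigma^2$.
- **(A4)** $\frac1{n_j}\sum_{i\le n_j}\|\nabla f_i-\nabla F_j\|^2\le\zeta^2$ everywhere, with $\zeta>0$.
- **(A5)** $W^t$ is symmetric and doubly stochastic, with $\|W^t-J\|_2\le\lambda<1$.

By (A2), every $F_j$ enjoys the usual guarantee when trained from $\theta^0$. Define

$$b=\frac{\zeta}{\sqrt n},\qquad \eta_c=\frac{1-\lambda}{7L},\qquad \Phi_j=\frac{L\eta_j\sigma^2}{n}+\frac{\eta_j^2L^2(\sigma^2+\zeta^2)}{(1-\lambda)^2}.$$

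Up to constants, $\Phi_j$ is the sum of the variance and topology floors. Under exact averaging its second summand is omitted.

### 3.1 THE JOIN EVENTS

**Lemma 1 (Slope of a join).** *For $j\ge1$ we have $\|\nabla F_j-\nabla F_{j-1}\|\le b$ everywhere, and*

$$F_j(\theta)-F_j^*\le\Delta+\big(F_{j-1}(\theta)-F_{j-1}^*\big)+b\|\theta-\theta^0\|.\tag{2}$$

*Proof.* Apply the parallel-axis identity to the $n_j$ gradients. Their mean squared deviation equals $\frac{n_j-1}{n_j}$ times that of the first $n_j-1$, plus $(n_j-1)\|\nabla F_j-\nabla F_{j-1}\|^2$. Now (A4) gives the first claim. Hence $F_j(\theta)-F_j(\theta^0)\le F_{j-1}(\theta)-F_{j-1}(\theta^0)+b\|\theta-\theta^0\|$, and (A2) gives (2). □

**Lemma 2 (Recursion for the inherited gap).** *Let $\eta_0\le\dots\le\eta_k\le\eta_c$ be deterministic, with $LS_0\ge1$. Put $u_j=\mathbb EG_j+120S_j\Phi_j$ and $u_{-1}=0$. Then*

$$\mathcal M_j\le\frac{4u_j}{S_j},\qquad u_j\le2\Delta+120S_j\Phi_j+3u_{j-1}+8b\sum_{l<j}\sqrt{S_lu_l}.\tag{3}$$

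The last sum measures the distance traveled before the join. The proof is in Appendix A.

### 3.2 THE STATIONARITY RATE AFTER $k$ JOINS

At a constant step size we drop the subscripts and write $\mathcal E=\Delta/S+\Phi$. This is the standard rate for a network with no late joiner.

**Theorem 3 (Each join takes a square root).** *Let $\eta\le\eta_c$ be constant.*

*(a) If $LS\ge1$ and $\mathcal E\le4^{-2^k}b^2$, then for all $j\le k$,*

$$\mathcal M_j\le10^4\,b^2\,(\mathcal E/b^2)^{2^{-j}}.$$

*(b) Suppose averaging is exact, $LS\ge256n+400n\zeta^2/(L\Delta)$, $\eta\sigma^2\le n\Delta$, and $\mathcal E\le9^{-2^k}(b/800)^2$. There is a one-dimensional instance on which, for all $1\le j\le k$,*

$$\mathcal M_j\ge10^{-7}\,b^2\,(\mathcal E/b^2)^{2^{-j}}.$$

The proof is in Appendices A and B. With probability at least $1/2$, the bound in (b) holds for the squared gradient norm of *every* post-join iterate. Selecting the best iterate therefore does not help.

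Without noise, at fixed $\eta$, the rate $1/N$ becomes $N^{-2^{-k}}$. The largest $k$ allowed by the condition on $\mathcal E$ is about $\log_2\log N$. Provided $n\ge k$, so few arrivals already hold $\mathcal M_k$ at a constant fraction of $\zeta^2/n$.

With noise, fix a small $\eta$ and let $N\to\infty$. Under exact averaging the worst-case value of $\mathcal M_k$ remains of order

$$\frac{\zeta^2}{n}\left(\frac{L\eta\sigma^2}{\zeta^2}\right)^{2^{-k}},$$

whereas the floor without joins is $L\eta\sigma^2/n$. This is consistent with Theorem 2 of Anonymous (2027), whose transients vanish when the join time is fixed. When joins occur at fixed *fractions* of the horizon, the worst-case penalty is persistent.

### 3.3 LIMITS ON ANY WARM START

Call $z_0,\dots,z_k$ *warm* if, with $z_{-1}=\theta^0$, each $z_{j-1}$ is connected to $z_j$ by a continuous path on which

$$F_j-F_j^*\le2\big(F_j(z_{j-1})-F_j^*\big).$$

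This condition restricts only the delivered models. The algorithm may use a server, and may query any client, including future ones, at any point. Each query returns an exact loss value and a stochastic gradient.

**Theorem 4 (Each join costs a power of $1/\epsilon$).** *There is an absolute $c>0$ such that the following holds for $\epsilon\le c\min\{b,L\Delta/(nb)\}$. Suppose that on every instance, with probability at least $2/3$, either*

*(a) a randomized algorithm returns a warm $\epsilon$-stationary sequence, or*

*(b) update (1), with exact averaging and arbitrary adaptive step sizes in $[0,1/L]$, returns an $\epsilon$-stationary sequence consisting of one iterate from each phase.*

*Then its worst-case number of queries is at least*

$$c\left(\frac{b}{800\,\epsilon}\right)^{k}\frac{L\Delta}{\epsilon^2}\max\left\{1,\frac{\sigma^2}{\epsilon^2}\right\}.\tag{4}$$

In the construction (Appendix C), each newcomer raises a ridge between the current model and $\theta^0$, with a long gentle slope on the far side. A warm method must go down that slope. The last slope leads to a hard problem whose gap is of order $\Delta(b/800\epsilon)^k$.

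## 4 STEP-SIZE AND RESET RULES

### 4.1 CHOOSING THE STEP SIZE

Theorem 6 of Anonymous (2027) minimizes the leading terms of the post-join bound. Applied at the start of each phase, with the exact gap and the remaining horizon, it prescribes

$$\eta_j=\min\left\{\eta_c,\ \sqrt{\frac{2n_jG_j}{L\sigma^2(k+1-j)N}}\right\}.\tag{5}$$

**Proposition 5 (The calibrated step).** *Let $\sigma>0$, let averaging be exact, and fix all parameters except $N$. Under (5), the worst-case value of $\mathcal M_j$ is $\Theta\big(N^{-\frac12(3/4)^j}\big)$.*

The proof is in Appendix B.3. Rule (5) does not account for the effect of distance traveled on later phases. It is better to move slowly at first.

**Theorem 6 (An optimal schedule).** *Let $\epsilon\le\min\{b,\sqrt{L\Delta}\}$, $\gamma=128b/\epsilon$ and $\eta_j=32\Delta\gamma^j/(\epsilon^2N)$. There is an absolute $C$ such that $\mathcal M_j\le\epsilon^2$ for all $j\le k$ whenever*

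$$N\ge C\gamma^k\,\frac{L\Delta}{\epsilon^2}\left[\frac{\sigma^2}{n\epsilon^2}+\frac{1+\sqrt{\sigma^2+\zeta^2}/\epsilon}{1-\lambda}\right].$$

*Proof.* For large $C$ we have $\eta_k\le\eta_c$ and $120\Phi_j\le\epsilon^2/16$. Also $LS_0\ge1$. Assume $u_l\le S_l\epsilon^2/4$ for $l<j$. Since $\gamma\ge128$ and $\sum_{l<j}S_l\le2S_j/\gamma$, each of the four terms bounding $u_j$ in (3) is at most $S_j\epsilon^2/16$. Hence $u_j\le S_j\epsilon^2/4$. □

If every $\mathcal M_j$ is at most $\epsilon^2/(3k+3)$, then one uniformly drawn iterate per phase gives an $\epsilon$-stationary sequence with probability at least $2/3$, by Markov's inequality. A run makes at most $2n(k+1)N$ queries. For $\sigma>0$ and small $\epsilon$, Theorem 6 therefore matches (4) up to a factor depending only on $k$. This gives the exponent $2/(k+4)$.

### 4.2 REMOVING THE COMPOUNDING

Theorem 4 shows that a faster method must sometimes abandon the inherited model. The newcomer alone can decide when.

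**Reset rule.** At $\tau_j$, client $m=n_j$ forms its warm model $\theta_m^{\tau_j}$. If

$$f_m(\theta_m^{\tau_j})>f_m(\theta^0)+n\Delta,$$

it broadcasts one bit and all clients return to $\theta^0$. Otherwise training continues unchanged.

**Theorem 7 (With resets, costs add).** *Let $\eta\le\eta_c$ be constant and $LS\ge\max\{1,\zeta^2/(L\Delta)\}$. Under the reset rule, for every $j\le k$,*

$$\frac1{j+1}\sum_{l\le j}\mathcal M_l\le580\,\mathcal E.$$

*The same holds with any smaller threshold in place of $n\Delta$, including zero.*

The proof is in Appendix D. The criterion averaged over the whole run thus has the standard rate, with a constant independent of $k$. With threshold zero the rule has no parameter.

## 5 RELATED WORK

**Arriving clients.** The closest work is Anonymous (2027), from which we take the model, the criterion and the three facts quoted in Appendix A. Chang et al. (2024) treat repeated arrivals and departures without convexity. They assume bounded iterates and take each session's initialization as given. Neither work determines how the inherited gap grows. Ruan et al. (2021) and Sun et al. (2023) assume strong convexity. Treating an absent client as a gradient bias (Ajalloeian & Stich, 2020) leaves a floor of order $b^2$, while the bound of Theorem 3(a) vanishes with $\mathcal E$.

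**Changing objectives.** The local-regret analysis of Hazan et al. (2017) assumes uniformly bounded losses, which caps every inherited gap. Mavrothalassitis et al. (2024) maintain solutions of a growing strongly convex finite sum.

**Lower bounds.** Theorem 4 uses the fixed-objective bounds of Carmon et al. (2020) and Arjevani et al. (2023) as a black box. Its new content is the factor exponential in $k$. Slowly descending instances are a standard device (Cartis et al., 2010; Drori & Shamir, 2020). Our noisy instance combines the Bernoulli oracle of Arjevani et al. with the idea that state-dependent noise causes transport (Büttiker, 1987).

**Warm starts and resets.** Ash & Adams (2020) observe a generalization cost of warm starting. Zhao et al. (2026) prove that pretraining can trap SGD in a two-unit ReLU network after one task switch. Our results concern worst-case stationarity rates for smooth losses, as a function of the number of changes. Restart tests based on function values appear in O'Donoghue & Candès (2015).

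## 6 CONCLUSION

The gap inherited at a join depends on how far the network has moved, and each recovery can move it farther. At a constant step size this halves the convergence exponent at every arrival. Under the best schedule it costs one power of $1/\epsilon$ per arrival. A single loss comparison at the arriving client, followed by a reset when needed, removes the effect.

## APPENDIX

## A PROOFS: THE RECURSION AND THE UPPER BOUND

We use Theorem 1 and Lemmas 13 and 14 of Anonymous (2027). The first states that if the $m$-th client joins at distance $D$ from the average, then the average moves by $D/m$ and

$$\Omega^{\tau_j}=\tfrac{m-1}{m}\Omega^{\tau_j-}+\tfrac{m-1}{m^2}D^2.$$

The other two state that within phase $j$, for $\eta_j\le\eta_c$ and $\rho=(3+\lambda^2)/4$,

$$\mathbb EF_j(\bar\theta^{t+1})\le\mathbb EF_j(\bar\theta^t)-\frac{\eta_j}4\mathbb E\|\nabla F_j(\bar\theta^t)\|^2+\eta_jL^2\mathbb E\Omega^t+\frac{L\eta_j^2\sigma^2}{2n_j},\tag{6}$$

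$$\mathbb E\Omega^t\le\rho^{t-\tau_j}\mathbb E\Omega^{\tau_j}+\frac{24\eta_j^2(\sigma^2+\zeta^2)}{(1-\lambda)^2}.\tag{7}$$

### A.1 Proof of Lemma 2

*Step 1, consensus.* The newcomer lies in the convex hull of the other models, so $D^2\le(m-1)\Omega^{\tau_j-}$. A join therefore at most doubles $\Omega$, and moves the average by at most $\sqrt{\Omega^{\tau_j-}}$.

Since $LS_0\ge1$, we have $N\ge7/(1-\lambda)$ and $\rho^N\le e^{-7/4}<1/4$. Induction using (7) and the monotonicity of $\Phi_j$ gives, for $t$ in phase $j$,

$$L^2\mathbb E\Omega^{\tau_j}\le96\Phi_j,\qquad L^2\mathbb E\Omega^t\le120\Phi_j,\qquad L^2\mathbb E\Omega^{\tau_{j+1}-}\le48\Phi_j.\tag{8}$$

Under exact averaging these bounds are trivial.

*Step 2, descent.* Summing (6) gives

$$\tfrac14S_j\mathcal M_j\le\mathbb EF_j(\bar\theta^{\tau_j})-\mathbb EF_j(\bar\theta^{\tau_{j+1}-})+120S_j\Phi_j.\tag{9}$$

Hence $\mathcal M_j\le4u_j/S_j$, and the expected gap at the end of the phase is at most $u_j$.

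*Step 3, distance.* The averaged stochastic gradient is the sum of $\nabla F_j(\bar\theta^t)$, an error of norm at most $L\sqrt{\Omega^t}$, and a martingale difference of variance at most $\sigma^2/n$. The expected displacement over phase $j$ and the following join is thus at most

$$S_j\sqrt{\mathcal M_j}+S_j\sqrt{120\Phi_j}+\eta_j\sigma\sqrt{N/n}+\sqrt{48\Phi_j}/L.$$

Using $1/L\le S_j$, this is at most $S_j\sqrt{\mathcal M_j}+19S_j\sqrt{\Phi_j}\le4\sqrt{S_ju_j}$.

*Step 4, the next gap.* Let $G_j^-=F_j(\bar\theta^{\tau_j-})-F_j^*$. By (2) and Steps 2 and 3,

$$\mathbb EG_j^-\le\Delta+u_{j-1}+4b\sum_{l<j}\sqrt{S_lu_l}.$$

Smoothness, Young's inequality and $\|\nabla F_j\|^2\le2L(F_j-F_j^*)$ give $G_j\le2G_j^-+L\Omega^{\tau_j-}$. Finally, $L\,\mathbb E\Omega^{\tau_j-}\le48S_{j-1}\Phi_{j-1}\le u_{j-1}$. This proves (3) for $j\ge1$. The case $j=0$ follows from (A2). □

### A.2 Proof of Theorem 3(a)

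Put $e_j=(\mathcal E/b^2)^{2^{-j}}$, so that $e_{j-1}=e_j^2\le e_j/4$. We show that $u_j\le2500Sb^2e_j$. This holds for $j=0$ because $u_0\le120S\mathcal E$. Inductively, (3) gives

$$\frac{u_j}{Sb^2}\le120e_0+7500e_{j-1}+400\sum_{l<j}e_{l+1}\le(30+1875+534)\,e_j\le2500e_j.$$

The claim follows from $\mathcal M_j\le4u_j/S$. □

## B PROOFS: THE ONE-DIMENSIONAL INSTANCES

### B.1 Ramps and hills

Let $s(t)$ equal $0$ for $t\le0$, $2t^2$ on $[0,\frac12]$, $1-2(1-t)^2$ on $[\frac12,1]$, and $1$ for $t\ge1$. Then $0\le s'\le2$ and $|s''|\le4$. Second derivatives are understood almost everywhere.

For $a,\ell>0$ define the *ramp*

$$R_{a,\ell}(x)=a\int_x^\infty\big(1-s(t/\ell-1)\big)\,dt.$$

It is nonnegative and vanishes beyond $2\ell$. Its derivative lies in $[-a,0]$ and equals $-a$ for $x\le\ell$. Also $|R''|\le2a/\ell$, and $a(\ell-x)\le R(x)\le2a\ell$ for $x\ge0$.

For $0<r\le\ell$ define the *hill*

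$$Q(x)=s(4x/r-1)\big(R_{a,\ell}(x)+8a\ell\big)-8a\ell\,s(4x/r-2).$$

The definition and the product rule give the following properties.

- $Q\ge0$, $Q=0$ for $x\le r/4$, and $Q(r/2)\ge8a\ell$.
- $Q'\le R'$ for $x\ge r/2$, and $Q=R$ for $x\ge3r/4$.
- $|Q'|\le81a\ell/r$ and $|Q''|\le658a\ell/r^2$.

Let $Q_j$ be the hill with parameters $(a_j,\ell_j,r_j)$, acting on the first coordinate $x$. All our instances have $\theta^0=0$, $f_i=h$ for $i\le n$, and $f_{n_j}=h+n_jQ_j$. Thus

$$F_j=h+\sum_{l=1}^j\frac{n_l}{n_j}Q_l.$$

**Lemma 8 (Admissibility).** *Let $h$ be $L/2$-smooth with $h(0)-\inf h\le\Delta$. Then (A1), (A2) and (A4) hold if*

$$r_j\le\ell_j,\qquad r_{j+1}\ge3r_j,\qquad a_j\ell_j\le br_j/200,\qquad Lr_1\ge14nb.\tag{10}$$

*Proof.* We have $n_j|Q_j''|\le7nb/r_1\le L/2$, which gives (A1). Since $Q_j\ge0=Q_j(0)$, (A2) holds.

Fix $x$. At most one index has $r_j/4<x<3r_j/4$, and for it $Q_j'(x)^2\le b^2/5$. Any other index with $Q_j'(x)\ne0$ has $3r_j/4\le x\le2\ell_j$, so $|Q_j'(x)|\le a_j\le br_j/(100x)$. The $r_j$ grow geometrically, so these squares sum to at most $2(b/100)^2$. Hence $\sum_jQ_j'(x)^2\le b^2/2$.

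The mean squared deviation of the gradients about their mean is at most that about $\nabla h$. The latter is at most $2n\sum_jQ_j'(x)^2\le\zeta^2$. □

**Lemma 9 (One phase).** *Consider dimension one with exact averaging, increasing $r_l$, and $a_l\ge2a_{l-1}$ for $l\ge1$. Suppose phase $j\ge1$ starts at $x\in[r_j,\ell_j/2]$, and that on $[x,\infty)$ gradients are exact and $-a_0\le h'\le0$. If $a_jS_j\le\ell_j/4$, then every iterate of the phase has $|F_j'|\ge a_j$, and the phase ends in $[x+a_jS_j,\ell_j]$.*

*Proof.* On $[x,\ell_j]$ we have $a_j\le-F_j'\le\sum_{l\le j}a_l\le2a_j$. The iterates move right, by at most $2a_jS_j\le\ell_j/2$ in total, so they stay in this interval. □

### B.2 Proof of Theorem 3(b)

*Step 1, parameters.* Put $\beta=b/800$ and

$$a_0^2=\max\left\{\frac{\Delta}{2S},\frac{L\eta\sigma^2}{128n}\right\},\qquad a_j=\sqrt{\beta a_{j-1}},\qquad r_{j+1}=a_jS,\qquad\ell_j=4a_jS.$$

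Then $\mathcal E/130\le a_0^2\le\mathcal E$, and

$$a_j^2=\beta^2(a_0^2/\beta^2)^{2^{-j}}\ge\beta^2(\mathcal E/b^2)^{2^{-j}}.\tag{11}$$

The hypothesis on $\mathcal E$ gives $a_j\le\beta/3$ for $j\le k$, so $a_j/a_{j-1}=\beta/a_j\ge3$. Also $a_j\ell_j=4\beta r_j=br_j/200$ and $Lr_1\ge L\sqrt{\Delta S/2}\ge14nb$. Thus (10) holds.

We now choose $h$ so that phase 0 ends in $[r_1,2r_1]$ with probability at least $1/2$.

*Step 2, the case $a_0^2=\Delta/(2S)$.* Take $h=R_{a_0,r_1}$ with exact gradients. Its gap is at most $2a_0^2S=\Delta$, and $|h''|\le2/S\le L/2$. Phase 0 ends exactly at $r_1$.

*Step 3, the case $a_0^2=L\eta\sigma^2/(128n)$.* Put $p=64a_0/L$, and let

$$w(x)=-2a_0x\,(1-4x^2/p^2)^2\quad\text{for }|x|\le p/2,$$

with $w=0$ elsewhere. Then $w'(0)=-2a_0$, $|w''|\le32a_0/p=L/2$, and $|w|\le a_0p=\eta\sigma^2/(2n)\le\Delta$. Let $h(x)=\sum_i w(x-ip)$, summed over integers $i\ge0$ with $ip<r_1$.

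At these lattice points each incumbent's oracle returns $-np/\eta$ with probability $q=\eta L/(32n)$, and $0$ otherwise. Its mean is $-2a_0$ and its variance is at most $q(np/\eta)^2=\sigma^2$. All other gradients are exact.

In each round the common model advances by $p$ times the number of nonzero answers. It stops at the first lattice point it reaches in $[r_1,\infty)$. That point is less than $r_1+np\le2r_1$, and $h$ vanishes from there on.

A $\mathrm{Binomial}(nN,q)$ variable has mean $LS/32=2r_1/p\ge8$. By Chebyshev's inequality it is at least $r_1/p$ with probability at least $1/2$. With that probability, the stop occurs within phase 0.

*Step 4, later phases.* On this event Lemma 9 applies successively to $j=1,\dots,k$, because phase $j-1$ ends in $[r_j,\ell_{j-1}]\subset[r_j,\ell_j/2]$. Every iterate of phase $j$ then has $|F_j'|\ge a_j$. Hence $\mathcal M_j\ge a_j^2/2$, and (11) completes the proof. □

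### B.3 Proof of Proposition 5

*Lower bound.* Off the cap, (5) reads $S_j=\sqrt{\Lambda_jG_j}$, where

$$\Lambda_j=\frac{2n_jN}{(k+1-j)L\sigma^2}=\Theta(N).$$

Use exact gradients, which (A3) permits. Take $h=R_{a_0,\ell_0}$, and define the parameters successively by

$$\ell_j=64a_j^3\Lambda_j,\qquad r_{j+1}=\ell_j/12,\qquad 2a_0\ell_0=\Delta,\qquad a_j\ell_j=br_j/200\quad(j\ge1).$$

Then $a_0^4=\Theta(1/N)$ and $a_j^4=\Theta(a_{j-1}^3)$, so $a_j^2=\Theta(N^{-\frac12(3/4)^j})$. The quantities $r_1$, $a_j/a_{j-1}$ and $\ell_j/\ell_{j-1}$ tend to infinity. Hence Lemma 8 applies for large $N$.

Suppose phase $j$ starts in $[r_j,\ell_j/2]$, or at $0$ if $j=0$. Since $F_j^*=0$, the ramp bounds give $a_j\ell_j/2\le G_j\le4a_j\ell_j$. The uncapped step is $\Theta(a_j^2)\to0$, so the cap is inactive and $\ell_j/12\le a_jS_j\le\ell_j/4$.

By Lemma 9, or directly when $j=0$, we get $\mathcal M_j\ge a_j^2$ and the phase ends in $[r_{j+1},\ell_j]$. This closes the induction.

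*Upper bound.* Condition on the start of phase $j$. If $G_j=0$, the model is stationary and does not move. Otherwise the noise terms in (6) sum to at most $G_j$. The expected final gap is therefore at most $2G_j$, and the conditional criterion is at most

$$8G_j/S_j=O\big(G_j/N+\sqrt{G_j/N}\big).$$

As in Step 3 of Appendix A.1, the expected displacement is at most

$$\sqrt{8S_jG_j}+\eta_j\sigma\sqrt{N/n}=O\big(N^{1/4}G_j^{3/4}+G_j^{1/2}\big).$$

Equation (2), Jensen's inequality and induction give $\mathbb EG_j=O(N^{1-(3/4)^j})$. A second use of Jensen's inequality gives the bound on $\mathcal M_j$. □

## C PROOFS: ARBITRARY WARM STARTS

We use the following result in its constant-probability form. It is established by Carmon et al. (2020, Theorem 2) for exact gradients, and by Arjevani et al. (2023, Theorem 3 and its proof) for noisy gradients.

**Fixed-objective lower bound.** There is an absolute $c_0>0$ with the following property. For $\epsilon\le c_0\sqrt{L'\bar G}$, there exist a dimension $d$, a random $L'$-smooth $H:\mathbb R^d\to\mathbb R$ with $H(0)-\inf H\le\bar G$, and an oracle returning $H(y)$ together with an unbiased gradient of variance at most $\sigma^2$. Any randomized algorithm making at most $c_0L'\bar G\epsilon^{-2}\max\{1,\sigma^2/\epsilon^2\}$ queries finds a $y$ with $\|\nabla H(y)\|\le\epsilon$ with probability at most $1/2$.

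### C.1 Proof of Theorem 4

*Step 1, the instance.* Set

$$a_j=a=4\epsilon,\qquad\gamma=\frac b{800\epsilon},\qquad r_1=\frac{\Delta}{2a},\qquad\ell_j=r_{j+1}=\gamma r_j.$$

For small $c$ we have $\gamma\ge6$, and (10) holds. The hypothesis also gives $\epsilon^2\le c^2L\Delta$. Put

$$X=r_{k+1}/2,\qquad \bar G=aX/8=\Delta\gamma^k/32,\qquad L'=L/36.$$

Take $H$ as above, shifted so that $H(0)=\bar G$ and hence $H\ge0$. For $\theta=(x,y)$ define

$$v=H(y)+2\bar G\,s(x/X-1),\qquad K=\bar G\int_{-\infty}^{v/\bar G-1}s(t)\,dt,\qquad h=R_{a,r_1}(x)+K.$$

Then $h\ge0$, $h(0)\le2ar_1=\Delta$, and $\nabla K=s(v/\bar G-1)\nabla v$.

The function $v$ is nonnegative, and it is $L'$-smooth because $8\bar G/X^2\le2a^2/\Delta\le L'$. Wherever $s'(v/\bar G-1)\ne0$ we have $v\le2\bar G$, so $\|\nabla v\|^2\le2L'v\le4L'\bar G$. It follows that

$$\|\nabla^2K\|\le(2/\bar G)\cdot4L'\bar G+L'=L/4.$$

The ramp has curvature at most $4a^2/\Delta\le L/4$. Lemma 8 therefore applies.

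A client's oracle substitutes the stochastic gradient of $H$ for $\nabla H$ in the formula for its gradient. Its variance is at most $\sigma^2$, since $0\le s\le1$. One query to $H$ simulates one query to any client.

*Step 2, location of stationary points.* We have $0\le\partial_xK\le4\bar G/X=a/2$, with $\partial_xK=0$ for $x\le X$. Therefore

$$\partial_xF_0\le-2\epsilon\ \text{ for }x\le r_1,\qquad\partial_xF_j\le-2\epsilon\ \text{ for }r_j/2\le x\le r_{j+1},\ j\ge1.\tag{12}$$

Let $x_j$ be the first coordinate of $z_j$. We claim that success forces $x_j>r_{j+1}$ for all $j$. For $j=0$ this follows from (12).

*Step 3, the claim in case (a).* We also prove $F_j(z_j)\le6ar_{j+1}$. Since $F_j^*\ge0$, a warm path has $F_j\le2F_j(z_{j-1})$ throughout. In particular $F_0(z_0)\le4ar_1$.

Assume both statements for $j-1$. Because $F_j\le F_{j-1}+Q_j$ and $x_{j-1}>r_j$,

$$F_j(z_{j-1})\le6ar_j+2ar_{j+1}\le3ar_{j+1}.$$

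The path to $z_j$ thus has $F_j\le6ar_{j+1}$. It cannot meet the hyperplane $x=r_j/2$, where $F_j\ge Q_j\ge8ar_{j+1}$. Hence $x_j>r_j/2$, and (12) gives $x_j>r_{j+1}$.

*Step 4, the claim in case (b).* The first coordinate is updated without noise. Suppose $x_{j-1}>r_j$. In phases $j-1$ and $j$, a step from $x\in(r_j,X]$ does not decrease $x$. A step from $x>X$ decreases it by at most $a/(2L)\le r_1$, and $X-r_1>r_j$. So $x$ stays above $r_j$ until phase $j$ ends, and (12) again gives $x_j>r_{j+1}$.

*Step 5, reduction.* At $z_k=(x_k,y_k)$ we have $x_k>2X$. There $v\ge2\bar G$, so $\nabla_yF_k(z_k)=\nabla H(y_k)$. The algorithm has therefore found an $\epsilon$-stationary point of $H$ with probability at least $2/3$. The fixed-objective bound with $\bar G=\Delta\gamma^k/32$ gives (4). □

### C.2 A matching warm method

Theorem 6 matches case (b). For case (a), let $\epsilon\le b$ and suppose we have estimates $\hat g$ of $\nabla F_j$ with error at most $\epsilon/4$. Start phase $j$ at $z_{j-1}$ and stop when $\|\hat g\|\le3\epsilon/4$. Until then, move a distance $\epsilon/(2L)$ along $-\hat g$.

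Along each such segment $F_j$ is non-increasing, and it drops by at least $\epsilon^2/(8L)$. The output is therefore warm and $\epsilon$-stationary. A phase with initial gap $G_j$ takes at most $8LG_j/\epsilon^2$ steps and travels at most $4G_j/\epsilon$.

By (2), the quantity $\Delta+\sum_{l\le j}G_l$ grows by a factor of at most $6b/\epsilon$ per phase. The total number of steps is thus at most $16(6b/\epsilon)^kL\Delta/\epsilon^2$. Median-of-means estimation makes all estimates accurate with probability $2/3$, using $O(n+\sigma^2/\epsilon^2)$ queries each, times the logarithm of their number. For $\epsilon^2\le\sigma^2/n$ this matches (4) up to that logarithm and the constant in the base of the exponential.

## D PROOF OF THEOREM 7

A reset sets $\Omega$ to zero, so (8) and (9) remain valid. Put $V_j=F_j-F_j(\theta^0)\ge-\Delta$. At join $j$, write $m=n_j$, let $\theta^-$ and $\theta^+$ be the averages before and after, and put $\Omega^-=\Omega^{\tau_j-}$. We claim that

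$$V_j(\theta^+)\le V_{j-1}(\theta^-)+\Delta+\zeta\sqrt{\Omega^-}+\tfrac L2\Omega^-.\tag{13}$$

After a reset the left side is zero, so (13) holds.

Otherwise let $\delta=\theta_m^{\tau_j}-\theta^-$. Then $\theta^-=\theta^+-\delta/m$ and $\theta_m^{\tau_j}=\theta^++\frac{m-1}m\delta$. Expanding $F_{j-1}$ and $f_m$ about $\theta^+$ by smoothness gives

$$mV_j(\theta^+)\le(m-1)V_{j-1}(\theta^-)+\big[f_m(\theta_m^{\tau_j})-f_m(\theta^0)\big]+\big\langle\nabla F_j(\theta^+)-\nabla f_m(\theta^+),\delta\big\rangle+\tfrac L2\|\delta\|^2.$$

The bracket is at most $n\Delta$ because no reset occurred. The gradient difference has norm at most $\zeta\sqrt m$ by (A4), and $\|\delta\|^2\le m\Omega^-$. Dividing by $m$ and using $V_{j-1}\ge-\Delta$ and $m\ge n+1$ proves (13).

By (8) and AM–GM, the last two terms of (13) have expectation at most

$$\frac{\zeta\sqrt{48\Phi}}L+\frac{24\Phi}L\le S\Phi+\frac{12\zeta^2}{L^2S}+24S\Phi\le12\Delta+25S\Phi.$$

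Now sum (9) over phases $0,\dots,j$ and apply (13) at each join. Since $V_0(\theta^0)=0$ and $V_j\ge-\Delta$,

$$\frac S4\sum_{l\le j}\mathcal M_l\le\Delta+j(13\Delta+25S\Phi)+120(j+1)S\Phi\le145(j+1)S\mathcal E.\qquad\square$$

## E LIMITATIONS

- **The lower bounds are worst-case.** The instances depend on $N$ or $\epsilon$. We report no experiments and do not claim that common training tasks exhibit these rates.
- **Bounded losses exclude the effect.** If all losses take values in $[0,B]$, then $G_j\le B$ and the exponent does not deteriorate. Assumptions (A1)–(A5) impose no such bound.
- **Tightness is proved under exact averaging.** Theorems 3(a), 6 and 7 hold on every graph sequence satisfying (A5), but we do not show that their dependence on $\lambda$ is optimal.
- **The persistent penalty uses state-dependent noise.** Assumption (A3) permits this. The first two rows of Table 1 are attained by instances with exact gradients.
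- **The reset is idealized.** We assume two exact local loss evaluations and do not count the rounds needed to broadcast its bit.
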